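\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\theoremstyle{definition}
\newtheorem{mydef}{Definition}[section]
\theoremstyle{plain}
\newtheorem{myprop}[mydef]{Proposition}
\newtheorem{mythm}[mydef]{Theorem}
\newtheorem{mylemma}[mydef]{Lemma}
\theoremstyle{remark}
\newtheorem{myremark}[mydef]{Remark}
\numberwithin{equation}{section}

\newcommand{\Prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Reals}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\Orb}{\mathcal{O}}
\newcommand{\ga}{\mathsf{a}}
\newcommand{\gb}{\mathsf{b}}
\newcommand{\gc}{\mathsf{c}}
\newcommand{\gd}{\mathsf{d}}
\newcommand{\gf}{\mathsf{f}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\hgt}{ht}

\begin{document}

\title{Ergodic Control of Random Walks on Groups\\ by Arbitrarily Small Perturbations}
\author{Claude}
\date{Autonomous unpublished manuscript}
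\maketitle

\begin{abstract}
We consider a symmetric, finitely supported, irreducible random walk on an infinite group, whose transition probabilities a controller may change by factors in $[\gamma,\gamma^{-1}]$. We show that if the walk can be made positive recurrent, then its return times can be given exponential moments, and the associated ergodic BSDE is solvable for non-negative rewards vanishing at infinity. For elementary amenable groups and for linear groups, this is possible for every $\gamma<1$ if and only if the group is virtually nilpotent; on the other groups in these classes, every control is transient when $\gamma$ is close to $1$. In contrast, we give a group on which every such walk has positive speed, and can nevertheless be made positive recurrent for every $\gamma<1$.
\end{abstract}

\section{Introducing Ergodic Control on Groups}

\subsection{Introduction}

Ergodic Backward Stochastic Differential Equations (EBSDEs) were introduced by Fuhrman, Hu and Tessitore \cite{FHT} to describe control problems with a long run average payoff; see also Debussche, Hu and Tessitore \cite{DHT} and Cohen and Hu \cite{CH}. Allan and Cohen \cite{AC} developed the discrete time theory for a finite Markov chain with transition matrix $A$. Their controller uses transition matrices $B\sim_\gamma A$, which means that
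$$\gamma A\le B\le\gamma^{-1}A\qquad\text{componentwise},$$
for a fixed $\gamma\in(0,1)$. The key fact is that ergodicity passes from $A$ to all such $B$. They end by raising the case of a countably infinite state space.

In each of these works the uncontrolled process is already ergodic. On an infinite state space there is a prior question: \emph{can an arbitrarily small perturbation of this kind create ergodicity?} We study this for symmetric, finitely supported, irreducible random walks on groups.

If $B$ is required to be reversible, the answer depends only on volume growth. Subexponential growth allows a small inward bias to produce a finite invariant measure. Under exponential growth, a theorem of Lyons \cite{Lyons} implies that all sufficiently small reversible perturbations are transient. An optimal control, however, need not be reversible. One might guess that growth still decides the matter. Since the controller changes the drift by only $O(1-\gamma)$, one might instead guess that what matters is whether the walk has zero speed. We shall see that both guesses are false, although the first is correct for the classical families of groups.

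In Section 2 we show that there is a critical value $\gamma_c\in(0,1]$. For $\gamma<\gamma_c$, some control has return times with exponential moments, and the EBSDE is solvable for non-negative rewards vanishing at infinity. For $\gamma\ge\gamma_c$, all these rewards have ergodic value zero.

In Section 3 we prove that an elementary amenable or linear group has $\gamma_c=1$ if and only if it is virtually nilpotent. On the remaining groups in these classes, all sufficiently small controls are transient, even those which depend on the whole history. This includes the lamplighter group over $\Z$, where the walk has zero speed.

In Section 4 we give a group on which the walk has positive speed and yet $\gamma_c=1$. Thus a walk which escapes linearly from its starting point can be made positive recurrent by an arbitrarily small relative change of its transition probabilities. We do not obtain a geometric criterion valid for all groups.

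The closest earlier work we know is \cite{Lyons}, and the study of inward biased walks on the lamplighter group by Lyons, Pemantle and Peres \cite{LPP}. Both concern reversible chains. Controlled walks on finite graphs were introduced by Azar, Broder, Karlin, Linial and Phillips \cite{ABKLP}; for recent results see \cite{HSS,OSS,BD}. The group theoretic ideas that we borrow are credited where they are used.

\subsection{Controlled random walks}

Throughout, $G$ is an infinite group with identity $e$, and $\mu$ is a symmetric probability measure whose support $S$ is finite and generates $G$. We write $|x|$ for the word length with respect to a fixed finite symmetric generating set $S_0$, not necessarily equal to $S$, and put $m:=\max_{s\in S}|s|$.

Under $\Prob_x$, the increments $\xi_1,\xi_2,\ldots$ are independent with law $\mu$, and $X_t=x\xi_1\cdots\xi_t$. Transition matrices are indexed as (current state, next state), so that $A(x,xs)=\mu(s)$.

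\begin{mydef}
Let $\U_\gamma$ be the set of probability measures $\nu$ on $S$ with $\gamma\mu\le\nu\le\gamma^{-1}\mu$. A \emph{control} is a sequence $U=(U_t)_{t\ge0}$, where $U_t$ is a $\U_\gamma$-valued function of $\xi_1,\ldots,\xi_t$. Under $\Prob^U_x$ we have $X_0=x$, and $\xi_{t+1}$ has conditional law $U_t$ given the past.
\end{mydef}

The matrices $B\sim_\gamma A$ correspond to the stationary feedback controls. On events determined by the first $T$ steps, every control satisfies
\begin{equation}\label{eq:density}
\gamma^T\,\Prob_x\le\Prob^U_x\le\gamma^{-T}\,\Prob_x.
\end{equation}

A \emph{reward} is a function $g:G\to[0,\infty)$ which tends to zero at infinity and is not identically zero. We define
$$J(U):=\limsup_{T\to\infty}\frac1T\,\E^U_e\Big[\sum_{0\le t<T}g(X_t)\Big],\qquad\lambda_\gamma(g):=\sup_UJ(U).$$
As in \cite[Section 5]{AC}, but maximising, we associate with this problem the driver
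$$f(x,z):=g(x)+\max_{\nu\in\U_\gamma}\sum_{s\in S}\big(\nu(s)-\mu(s)\big)z(xs),\qquad z\in\Reals^G,$$
and the EBSDE
$$Y_T=Y_t-\sum_{t\le u<T}\big(f(X_u,Z_u)-\lambda\big)+\sum_{t\le u<T}Z_u^*M_{u+1}.$$
Here $Z_u^*M_{u+1}$ stands for $Z_u(X_{u+1})-\sum_s\mu(s)Z_u(X_us)$. The triple $(Y_t,Z_t,\lambda)=(v(X_t),v,\lambda)$ is a solution precisely when
\begin{equation}\label{eq:EBSDE}
v(x)+\lambda=g(x)+\max_{\nu\in\U_\gamma}\sum_{s\in S}\nu(s)v(xs)\qquad\text{for all }x\in G.
\end{equation}
We call $v$ \emph{Lipschitz} if $v(xs)-v(x)$ is bounded over $x\in G$ and $s\in S$.

\section{Ergodic BSDEs on Groups}

\subsection{Steering towards a coset}

We first show that finite mean hitting times can be improved to exponential moments. In Section 4 we shall need this uniformly over a family of coset spaces.

For a subgroup $L\le G$, let $d_L(x,y):=\min\{|w|:xw\in Ly\}$. This is the distance from $Lx$ to $Ly$ in the Schreier graph $L\backslash G$. Write $\tau_{Ly}:=\inf\{t\ge0:X_t\in Ly\}$.

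\begin{mydef}
Fix $\gamma$. A subgroup $L$ is \emph{reachable} if for each $x\in G$ there is a control with $\E^U_x[\tau_L]<\infty$. A family of subgroups is \emph{admissible} if it is closed under conjugation and is compact as a subset of $\{0,1\}^G$.
\end{mydef}

\begin{mylemma}\label{Steering}
Let $\mathcal L$ be an admissible family.
\begin{enumerate}[(a)]
\item If every member of $\mathcal L$ is reachable, there exists $T$ such that, for each $L\in\mathcal L$ and $s\in S_0$, some control and some stopping time $\sigma\le T$ satisfy
\begin{equation}\label{eq:local}
\E^U_s[d_L(X_\sigma,e)]\le1/4.
\end{equation}
\item If the conclusion of (a) holds, even with $1/2$ in place of $1/4$, there exist $\theta,\beta>0$ such that, for each $L\in\mathcal L$ and $x,y\in G$, some control satisfies
$$\E^U_x\big[\exp(\theta\tau_{Ly})\big]\le\exp\big(\beta\,d_L(x,y)\big).$$
\end{enumerate}
\end{mylemma}

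\begin{proof}
(a) Fix $L$ and $s$, choose a control with $\E^U_s[\tau_L]<\infty$, and let $\sigma=\tau_L\wedge T$. The left side of (\ref{eq:local}) is at most $(1+mT)\Prob^U_s(\tau_L>T)$, which tends to zero as $T\to\infty$.

For this control and stopping time, the left side of (\ref{eq:local}) is unchanged if $L$ is replaced by a subgroup which agrees with $L$ on the ball of radius $2(1+mT)$. Our choices therefore work on a neighbourhood of $L$. Finitely many such neighbourhoods cover $\mathcal L$.

(b) We proceed in rounds. From a position $x$ with $d_L(x,y)\ge1$, choose $y'\in xS_0$ with $d_L(y',y)=d_L(x,y)-1$. Apply the hypothesis to the process $y'^{-1}X$ and the subgroup $y'^{-1}Ly'$. This gives a round of between $1$ and $T$ steps, over which the increment $\Delta$ of $d_L(X,y)$ satisfies $\E^U[\Delta]\le-1/2$ and $|\Delta|\le mT$.

Put $\beta=1/(4m^2T^2)$ and $\theta=\beta/(4T)$. Since $\exp(u)\le1+u+u^2$ for $|u|\le1$,
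$$\E^U[\exp(\beta\Delta)]\le1-\beta/4\le\exp(-\theta T).$$
Hence $\exp(\beta d_L(X_t,y)+\theta t)$, observed at the ends of rounds until the distance is zero, is a supermartingale. The result follows.
\end{proof}

\subsection{Markovian solutions}

\begin{mythm}\label{Threshold}
For $\gamma\in(0,1)$, the following statements are equivalent:
\begin{enumerate}[(i)]
\item Some $B\sim_\gamma A$ is positive recurrent.
\item The trivial subgroup is reachable.
\item For some $B\sim_\gamma A$ and $\theta,\beta>0$, the hitting time $\tau_e$ of the identity satisfies $\E^B_x[\exp(\theta\tau_e)]\le\exp(\beta|x|)$ for all $x$.
\item $\lambda_\gamma(g)>0$ for some reward $g$, or equivalently for every reward.
\end{enumerate}
There exists $\gamma_c=\gamma_c(G,\mu)\in(0,1]$ such that these statements hold if and only if $\gamma<\gamma_c$.

If $\gamma<\gamma_c$, then for every reward (\ref{eq:EBSDE}) has a solution with $v$ Lipschitz and bounded above. In this class $v$ is unique up to an additive constant, and $\lambda=\lambda_\gamma(g)$. Any feedback control attaining the maximum in (\ref{eq:EBSDE}) is optimal and positive recurrent.
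\end{mythm}

\begin{proof}
Every $B\sim_\gamma A$ is irreducible, so (iii) $\Rightarrow$ (i) $\Rightarrow$ (ii). Assume (ii), and let $V(x):=\inf_U\E^U_x[\exp(\theta\tau_e)]$, with $\theta$ from Lemma~\ref{Steering}. Then $1\le V(x)\le\exp(\beta|x|)$, and conditioning on the first step gives
$$V(x)\ge\exp(\theta)\min_{\nu\in\U_\gamma}\sum_s\nu(s)V(xs)\qquad\text{for }x\ne e.$$
Under a feedback control attaining these minima, $\exp(\theta(t\wedge\tau_e))V(X_{t\wedge\tau_e})$ is a supermartingale. This proves (iii).

The equivalence of (i) and (iv) follows from the identity
\begin{equation}\label{eq:sup}
\lambda_\gamma(g)=\sup\{\pi_B(g):B\sim_\gamma A\text{ is positive recurrent}\},
\end{equation}
where $\pi_B$ is the invariant law and $\sup\emptyset:=0$. The inequality $\ge$ is the ergodic theorem. For the converse, suppose that $J(U)>0$. Along a subsequence attaining $J(U)$, we may assume that
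$$\frac1T\sum_{t<T}\Prob^U_e(X_t=x,\ \xi_{t+1}=s)\to q(x,s)\qquad\text{for all }x,s.$$
Let $q(x)=\sum_sq(x,s)$. Then $\sum_xq(x)\le1$, and $\sum_xq(x)g(x)=J(U)$ because $g$ vanishes at infinity. Moreover,
$$q(y)=\sum_sq(ys^{-1},s),\qquad\gamma\mu(s)q(x)\le q(x,s)\le\gamma^{-1}\mu(s)q(x).$$
Thus $q$ is positive everywhere, and is a finite invariant measure for $B(x,xs):=q(x,s)/q(x)$. We have $B\sim_\gamma A$ and $\pi_B(g)\ge J(U)$, which proves (\ref{eq:sup}).

Statement (i) persists when $\gamma$ decreases. For small $\gamma$ the measures $\gamma\mu+(1-\gamma)\delta_s$ belong to $\U_\gamma$, and can be used to give the word length in $S$ a negative drift, so (ii) holds. If (ii) holds at $\gamma$, replace the controls in (\ref{eq:local}) by $(1-\kappa)U_t+\kappa\mu$. These take values in $\U_{\gamma'}$ for some $\gamma'>\gamma$, and satisfy the bound $1/2$ when $\kappa>0$ is small. By Lemma~\ref{Steering}(b), (ii) holds at $\gamma'$. This proves the assertion about $\gamma_c$.

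Now let $\gamma<\gamma_c$. We use a vanishing discount, as in \cite{FHT,AC}. By contraction, the equation
$$(1+\alpha)v^\alpha(x)=g(x)+\max_{\nu\in\U_\gamma}\sum_s\nu(s)v^\alpha(xs)$$
has a solution with $0\le v^\alpha\le\|g\|_\infty/\alpha$. Under any control, $(1+\alpha)^{-t}v^\alpha(X_t)$ is a supermartingale. Steering from $x$ to $y$ as in Lemma~\ref{Steering}, we obtain
$$v^\alpha(x)\ge v^\alpha(y)-\|g\|_\infty\E^U_x[\tau_y]\ge v^\alpha(y)-\|g\|_\infty\frac\beta\theta\,|x^{-1}y|.$$
Hence, along some sequence $\alpha\searrow0$, the pair $(v^\alpha-v^\alpha(e),\alpha v^\alpha(e))$ converges pointwise to a solution $(v,\lambda)$ of (\ref{eq:EBSDE}) with $v$ Lipschitz.

If $w$ is Lipschitz and $B\sim_\gamma A$ is positive recurrent, truncation of $w$ and dominated convergence give $\pi_B(Bw-w)=0$. By (\ref{eq:sup}), every Lipschitz solution therefore has $\lambda\ge\lambda_\gamma(g)>0$.

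Consider the finite set $K=\{e\}\cup\{g>\lambda/2\}$. If $\sup v^\alpha>\max_Kv^\alpha$, the discounted equation gives $\alpha\sup v^\alpha\le\lambda/2$. This is impossible far along our sequence, so $v\le\max_Kv$.

Finally, let $(v,\lambda)$ be any solution with $v$ Lipschitz and bounded above, and let $B$ attain the maximum in (\ref{eq:EBSDE}). Then
$$\E^B_e\Big[\sum_{t<T}g(X_t)\Big]=T\lambda+v(e)-\E^B_e[v(X_T)]\ge T\lambda+v(e)-\sup v.$$
So $\lambda=\lambda_\gamma(g)$ and $B$ is optimal. As its average reward is positive, $B$ is positive recurrent. If $v'$ is a second such solution, then $w=v'-v$ satisfies $Bw\le w$ and $\pi_B(Bw-w)=0$, whence $Bw=w$. Optional stopping at the integrable time $\tau_e$ shows that $w$ is constant.
\end{proof}

\begin{mydef}
The walk is \emph{stabilisable} if $\gamma_c=1$. It is \emph{robustly transient} if, for some $\gamma<1$,
$$\sup_U\sum_{t\ge0}\Prob^U_x(X_t=y)<\infty\qquad\text{for all }x,y\in G.$$
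\end{mydef}

A robustly transient walk clearly has $\gamma_c<1$.

\subsection{Reversible controls}

The next lemma uses the standard exponential bias, as in \cite{ABKLP,Lyons}.

\begin{mylemma}\label{Subexp}
If $L\backslash G$ has subexponential volume growth, then $L$ is reachable for every $\gamma<1$.
\end{mylemma}

\begin{proof}
Let $D(x)=d_L(x,e)$, and define $\kappa>0$ by $\exp(-2\kappa m)=\gamma$. Give the step from $Lx$ with increment $s$ the weight $\mu(s)\exp(-\kappa D(x)-\kappa D(xs))$. The normalised weights belong to $\U_\gamma$. The weights are symmetric and have finite sum, so the resulting irreducible chain on $L\backslash G$ is reversible and positive recurrent.
\end{proof}

\begin{myremark}\label{Reversible}
Suppose that $G$ has exponential growth rate $b>1$ with respect to $S$. If $B\sim_\gamma A$ is reversible, its reversing measure changes by a factor of at least $\gamma^2$ along each edge. Its conductances at $S$-distance $n$ from $e$ are therefore at least a constant times $\gamma^{2n}$. Lyons \cite{Lyons} proved that the network with conductances $\gamma^{2n}$ is transient if $\gamma^2b>1$. By Rayleigh's principle, every reversible $B\sim_\gamma A$ is then transient.
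\end{myremark}

\section{Robustly Transient Walks}

Recall that the elementary amenable groups form the smallest class which contains the finite and abelian groups, and is closed under subgroups, quotients, extensions and directed unions. It contains all virtually solvable groups.

\begin{mythm}\label{Dichotomy}
Suppose that $G$ is elementary amenable, or is linear over a field. If $G$ is virtually nilpotent, then the walk is stabilisable. Otherwise it is robustly transient.
\end{mythm}

We first identify a geometric source of robust transience. We then show that it is present in every elementary amenable $G$ which is not virtually nilpotent.

\subsection{Dilating actions}

\begin{mydef}
A left action of a group $K$ on a non-empty complete metric space $\mathcal Y$ is \emph{dilating} if no point is fixed by all of $K$, and there is a non-zero homomorphism $\chi:K\to\Reals$ such that
$$\dist(ky,ky')=\exp(\chi(k))\dist(y,y')\qquad\text{for all }k,y,y'.$$
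\end{mydef}

\begin{mylemma}\label{Displacement}
Given a dilating action of $K$, let $E$ be a finite set generating a subgroup $K'$ of finite index. Then $\inf_{y}\max_{k\in E}\dist(y,ky)>0$.
\end{mylemma}

\begin{proof}
Otherwise there are points $y_n$ with $\dist(y_n,ky_n)\to0$ for all $k\in E$, and hence for all $k\in K'$. Let $K''\le K'$ be normal and of finite index in $K$, and choose $k\in K''$ with $\chi(k)<0$. This contraction has a unique fixed point $y_*$, and
$$\dist(y_n,y_*)\le\frac{\dist(y_n,ky_n)}{1-\exp(\chi(k))}\to0.$$
So $K'$ fixes $y_*$, which is then the unique fixed point of $K''$. By normality $K$ fixes $y_*$, a contradiction.
\end{proof}

\begin{myprop}\label{Transience}
If a subgroup $K$ of finite index in $G$ has a dilating action, then the walk is robustly transient.
\end{myprop}

\begin{proof}
We shall construct a function whose mean increment over a bounded number of steps is at least a fixed fraction of its largest possible increment. Such an inequality survives a small change of measure.

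Choose a finite set of representatives of the cosets $Kx$. Write $x=n(x)\bar x$, where $\bar x$ is the representative and $n(x)\in K$, so that $n(xw)=n(x)n(\bar xw)$. Fix $y_0\in\mathcal Y$, and define
\begin{gather*}
y(x)=n(x)^{-1}y_0,\qquad z(x)=\chi(n(x)),\qquad r(x)=\log\big(1+\dist(y(x),y_0)\big),\\
F=z+r,\qquad\varphi=\exp(-r/2),\qquad\Psi=F+\varphi.
\end{gather*}
Note that $0<\varphi\le1$, and that $\exp F(x)=\exp z(x)+\dist(y_0,n(x)y_0)$.

\emph{Step 1: increments.} Let $w$ be a product of at most $T$ elements of $S$. Then $n(\bar xw)$ ranges over a finite set, so
$$|z(xw)-z(x)|\le C_T,\qquad|\exp F(xw)-\exp F(x)|\le C_T\exp z(x).$$
It follows that $F(xw)-F(x)\le C_T\varphi(x)^2$, and likewise with $x$ and $xw$ exchanged. In particular the increments of $F$ and $r$ are bounded, so $\varphi(xw)/\varphi(x)$ is bounded. After enlarging $C_T$, we have
\begin{equation}\label{eq:increments}
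|F(xw)-F(x)|\le C_T\varphi(x)^2,\qquad|\Psi(xw)-\Psi(x)|\le C_T\varphi(x).
\end{equation}

\emph{Step 2: fluctuations of $z$.} Let $\Delta_T=z(X_T)-z(X_0)$. The process $\overline{X_t}$ is an irreducible finite Markov chain with uniform invariant law. The map $(\bar x,s)\mapsto(\overline{xs},s^{-1})$ preserves the product of this law with $\mu$, and changes the sign of the increment $\chi(n(\bar xs))$. The stationary mean increment is thus zero.

Solving the Poisson equation on the cosets, we find a function $c$ such that $N_t=z(X_t)+c(\overline{X_t})$ is a martingale with bounded increments. As $z$ is unbounded, its conditional variance is positive on some coset. Hence $\E_x(N_T-N_0)^2$ grows linearly in $T$, while $\E_x(N_T-N_0)^4=O(T^2)$. By H\"older's inequality, $\E_x|N_T-N_0|\to\infty$. Therefore, uniformly in $x$,
\begin{equation}\label{eq:fluct}
|\E_x[\Delta_T]|\le C_0,\qquad\E_x[\Delta_T^+]\to\infty,\qquad\E_x[\Delta_T^-]\to\infty.
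\end{equation}

\emph{Step 3: drift where $r$ is large.} By (\ref{eq:fluct}), choose $T_1$ with $\E_x[\exp(\Delta_{T_1}/2)]\ge4$ for all $x$. We have
$$\varphi(X_{T_1})=\varphi(x)\exp(\Delta_{T_1}/2)\exp\big((F(x)-F(X_{T_1}))/2\big).$$
By (\ref{eq:increments}), there exists $r_0$ such that $r(x)\ge r_0$ implies both $\E_x[\varphi(X_{T_1})]\ge3\varphi(x)$ and $|F(X_{T_1})-F(x)|\le\varphi(x)$. For these $x$,
$$\E_x[\Psi(X_{T_1})]-\Psi(x)\ge\varphi(x).$$

\emph{Step 4: drift where $r$ is small.} The products of an even number of elements of $S$ form a normal subgroup $G_2$ of index at most two. Let $E$ be a finite generating set of $K\cap G_2$. By Lemma~\ref{Displacement}, there is $c_0\in(0,1]$ such that, for every $x$, some $k\in E$ satisfies $\dist(y(x),ky(x))\ge c_0$.

Put $x'=x\,\bar x^{-1}k^{-1}\bar x$. Then $\overline{x'}=\bar x$ and $y(x')=ky(x)$. As $x^{-1}x'$ ranges over a finite subset of $G_2$, there are an even integer $T_0$ and $p>0$, independent of $x$, such that $X_{T_0}$ takes each of the values $x,x'$ with $\Prob_x$-probability at least $p$.

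For any $w\in G$, the points $y(xw)$ and $y(x'w)$ are the images of $y(x)$ and $y(x')$ under $n(\bar xw)^{-1}$. By the triangle inequality,
$$r(xw)+r(x'w)\ge\log\big(1+c_0\exp(z(x)-z(xw))\big)\ge\big(z(xw)-z(x)\big)^-+\log c_0.$$
Hence $\E_x[r(X_{T_0+T})]\ge p\,(\E_x[\Delta_T^-]+\log c_0)$, which tends to infinity uniformly in $x$. Choose $T_2$ with $\E_x[r(X_{T_2})]\ge r_0+C_0+2$ for all $x$. When $r(x)<r_0$, we then have
$$\E_x[\Psi(X_{T_2})]-\Psi(x)\ge1\ge\varphi(x).$$

\emph{Step 5: change of measure.} Divide time into rounds, where a round starting at $x$ lasts $T_1$ steps if $r(x)\ge r_0$, and $T_2$ steps otherwise. Let $T=T_1\vee T_2$. The increment $I$ of $\Psi$ over a round satisfies $\E_x[I]\ge\varphi(x)$ and $|I|\le C_T\varphi(x)$.

Choose $\gamma<1$ with $2C_T(1-\gamma^T)\le1/2$. By (\ref{eq:density}), $\E^U_x[I]\ge\varphi(x)/2$ for every control. For a sufficiently small $\theta>0$, it follows that
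$$\E^U_x[\exp(-\theta I)]\le1-\theta\varphi(x)/4\qquad\text{for all }x\text{ and }U.$$
If $\sigma_0=0,\sigma_1,\ldots$ are the starting times of the rounds, summation gives
$$\frac\theta4\,\E^U_x\Big[\sum_{j\ge0}\varphi(X_{\sigma_j})\exp\big(-\theta\Psi(X_{\sigma_j})\big)\Big]\le\exp(-\theta\Psi(x)).$$
The expected number of rounds starting in any given finite set is thus bounded uniformly in $U$. A round which visits $y$ starts within distance $mT$ of $y$, so the result follows.
\end{proof}

\subsection{Elementary amenable groups}

The reduction of solvable groups to affine groups is well known. It was applied to harmonic functions by Meyerovitch and Yadin \cite{MY}.

\begin{mylemma}\label{Solvable}
A finitely generated virtually solvable group which is not virtually nilpotent has a subgroup of finite index with a dilating action.
\end{mylemma}

\begin{proof}
By a theorem of Groves \cite{Groves} (see Breuillard \cite{Breuillard}), some subgroup of finite index maps into the group of transformations $y\mapsto ay+b$ of a field, with an image which is not virtually nilpotent. We may take the field to be finitely generated. Some multiplier $a$ has infinite order, since otherwise the image would be virtually abelian.

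By \cite[Lemma 4.1]{Tits}, for any element $a$ of infinite multiplicative order in a finitely generated field, there is an embedding in a local field with $|a|\ne1$. The action on this local field has no fixed point, since otherwise the image would be abelian. It is therefore dilating.
\end{proof}

Let $K$ be a finitely generated group. Call a non-zero homomorphism $\chi:K\to\Reals$ \emph{connected} if $\{\chi\le0\}$ spans a connected subgraph of the Cayley graph. We use the following theorem of Bieri, Neumann and Strebel \cite{BNS}; see \cite{Strebel} for this formulation.
\begin{quote}
If $[K,K]\le N\le K$, and every non-zero homomorphism $K\to\Reals$ vanishing on $N$ is connected, then $N$ is finitely generated.
\end{quote}
The space in the next lemma is a version of the boundary of the tree constructed by Brown \cite{Brown}.

\begin{mylemma}\label{Ends}
Let $K$ be a finitely generated normal subgroup of a group $H$. Let $\chi:K\to\Reals$ be a non-zero homomorphism which is invariant under conjugation by $H$ and is not connected. Then $K$ has a dilating action with homomorphism $\chi$, and this extends to an action of $H$ by bi-Lipschitz maps.
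\end{mylemma}

\begin{proof}
Consider sequences $p=(p_n)$ in $K$ such that $p_n^{-1}p_{n+1}$ takes finitely many values and $\chi(p_n)\to-\infty$. For each $u\in\Reals$, such a sequence eventually stays in a single component $C_u(p)$ of $\{\chi\le u\}$. The formula
$$\dist(p,p'):=\inf\{\exp(u):C_u(p)=C_u(p')\}$$
defines a finite pseudo-ultrametric. Let $\mathcal Y$ be the completion of the associated metric space. Left multiplication by $k\in K$ scales distances by $\exp(\chi(k))$.

Conjugation by $h\in H$ preserves $\chi$, and takes adjacent vertices to vertices at bounded distance. It therefore takes each component of $\{\chi\le u\}$ into a component of $\{\chi\le u+c_h\}$, for a constant $c_h$. This gives an action of $H$ on $\mathcal Y$ by bi-Lipschitz maps. For $k\in K$, the terms $kp_nk^{-1}$ and $kp_n$ stay a bounded distance apart, so the two sequences define the same point of $\mathcal Y$. Thus the two actions agree on $K$.

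Suppose that $K$ fixes a point $y$. Choose a generator $t$ with $\chi(t)<0$, and let $p=(t^n)_{n\ge0}$. Then $\dist(kp,y)=\exp(\chi(k))\dist(p,y)$. Hence, for some $c>0$, we have $C_0(kp)=C_0(k'p)$ whenever $\chi(k),\chi(k')\le-c$. Since $k\in C_0(kp)$ for these $k$, the set $\{\chi\le-c\}$ lies in one component of $\{\chi\le0\}$. Every vertex of $\{\chi\le0\}$ is joined to this set by powers of $t$. So $\chi$ is connected, a contradiction.
\end{proof}

\begin{mylemma}\label{Kernel}
Suppose that $G$ is amenable, and that no subgroup of finite index has a dilating action. Then every normal subgroup $N$ with $G/N$ virtually nilpotent is finitely generated.
\end{mylemma}

\begin{proof}
Choose $H\ge N$ of finite index in $G$ with $H/N$ nilpotent. Put $H_1=H$ and $H_{j+1}=[H,H_j]$. We show inductively that each $H_j$ is finitely generated.

Suppose that $H_j$ is finitely generated and $H_{j+1}$ is not. By the Bieri--Neumann--Strebel theorem, some non-zero $\chi:H_j\to\Reals$ vanishes on $H_{j+1}$ and is not connected. It is invariant under conjugation by $H$, so Lemma~\ref{Ends} applies. If $j=1$, this contradicts our hypothesis.

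Let $j\ge2$. As $H$ is amenable, there is an $H$-invariant mean $\mathfrak m$ on the set of ordered pairs of distinct points of $\mathcal Y$. For each $h\in H$ the function
$$D_h(y,y'):=\log\frac{\dist(hy,hy')}{\dist(y,y')}$$
is bounded, and $D_{hh'}(y,y')=D_h(h'y,h'y')+D_{h'}(y,y')$. Therefore $h\mapsto\mathfrak m(D_h)$ is a homomorphism $H\to\Reals$, and it agrees with $\chi$ on $H_j$. But $H_j\le[H,H]$, so $\chi=0$. This contradiction completes the induction.

For large $j$ we have $H_j\le N$. The group $N/H_j$ is finitely generated, being a subgroup of a finitely generated nilpotent group. Hence so is $N$.
\end{proof}

\begin{myprop}\label{Elementary}
If $G$ is elementary amenable and not virtually nilpotent, then some subgroup of finite index has a dilating action.
\end{myprop}

\begin{proof}
We use the following description, from \cite[Lemma 3.1]{KLM}. The elementary amenable groups are the union of subgroup-closed classes $\mathfrak X_\alpha$, indexed by the ordinals. The class $\mathfrak X_0$ contains only the trivial group, and unions are taken at limit ordinals. Each group in $\mathfrak X_{\alpha+1}$ has a normal subgroup, with virtually abelian quotient, all of whose finitely generated subgroups lie in $\mathfrak X_\alpha$.

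Suppose that the conclusion fails. By Lemma~\ref{Solvable}, every virtually solvable quotient of $G$ is virtually nilpotent. Among the normal subgroups with virtually nilpotent quotient, choose one, $N$, which belongs to $\mathfrak X_\alpha$ with $\alpha$ least possible. Then $\alpha$ is neither zero nor a limit ordinal. Let $N_1$ be the normal subgroup of $N$ provided by the description above.

By Lemma~\ref{Kernel}, $N$ is finitely generated. It therefore has a characteristic subgroup $N_2$ of finite index with $N_3:=[N_2,N_2]\le N_1$. The subgroup $N_3$ is normal in $G$, and $G/N_3$ has a finite subnormal series with cyclic or finite factors. So $G/N_3$ is virtually solvable, and hence virtually nilpotent. By Lemma~\ref{Kernel} again, $N_3$ is finitely generated. It thus belongs to $\mathfrak X_{\alpha-1}$, contradicting the choice of $N$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{Dichotomy}]
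A virtually nilpotent group has polynomial growth, so its walk is stabilisable by Lemma~\ref{Subexp} and Theorem~\ref{Threshold}. The other elementary amenable groups are covered by Propositions~\ref{Transience} and \ref{Elementary}.

By the Tits alternative \cite{Tits}, a finitely generated linear group which is not virtually solvable contains a non-abelian free group, and so is not amenable. By Kesten's theorem \cite{Kesten}, $\Prob_x(X_t=y)\le\varrho^t$ for some $\varrho<1$. Robust transience follows from (\ref{eq:density}) on taking $\gamma>\varrho$.
\end{proof}

\section{A Stabilisable Walk with Positive Speed}

\begin{mythm}\label{Example}
There is a finitely generated group $W$ such that, for every symmetric probability measure $\mu$ with finite generating support, the following hold:
\begin{enumerate}[(i)]
\item The walk has a non-constant bounded harmonic function. In particular $W$ has exponential growth, and $\lim_t|X_t|/t>0$ almost surely.
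\item For every $\gamma<1$, some $B\sim_\gamma A$ is positive recurrent, and its return times have an exponential moment.
\end{enumerate}
\end{mythm}

By Remark~\ref{Reversible}, the matrices in (ii) cannot be reversible when $\gamma$ is close to $1$.

The group will be a permutational wreath product over three copies of the Grigorchuk group. Such products and their Poisson boundaries were studied by Bartholdi and Erschler \cite{BE12,BE17}, and (i) follows from a known argument. The new assertion is (ii). The difficulty is that, in switching off one lamp, a weak controller will switch on many others. We shall arrange that this damage falls only on lamps which are yet to be treated, or on lamps in a comparatively small central region.

\subsection{The group}

The Grigorchuk group $H$ is generated by four involutions, which act on the right on finite and infinite binary words. The generator $\ga$ changes the first letter, and
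\begin{align*}
(0w)\gb&=0(w\ga),&(0w)\gc&=0(w\ga),&(0w)\gd&=0w,\\
(1w)\gb&=1(w\gc),&(1w)\gc&=1(w\gd),&(1w)\gd&=1(w\gb).
\end{align*}
For a finite binary word $u$, the \emph{section} $h_u\in H$ is defined by $(uw)h=(uh)(wh_u)$. It satisfies $(hh')_u=h_uh'_{uh}$.

We need the following standard facts; see \cite{Grigorchuk} and \cite[Chapter VIII]{dlH}. The group $H$ has subexponential growth, and acts transitively on the binary words of each finite length. The subgroup $\langle\ga,\gd\rangle$ is dihedral of order $8$, so its elements have length at most $4$. Finally, $|h_0|,|h_1|\le(|h|+1)/2$. Hence taking sections never increases length, and
\begin{equation}\label{eq:contraction}
|h_u|\le2^{-n}|h|+1\qquad\text{for }u\in\{0,1\}^n.
\end{equation}

Let $\Orb$ be the orbit of $\rho=111\cdots$, and let $\|x\|$ be the distance from $\rho$ to $x$ in its Schreier graph. Each of $\gb,\gc,\gd$ either fixes a given word or changes the letter after its first zero. So every point has at most two neighbours other than itself, and $\rho$ has one. The orbit is infinite, so this graph is a half-line with loops. In particular, there is exactly one point $\zeta_k\in\Orb$ with $\|\zeta_k\|=k$, for each $k\ge0$.

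Let $H^3$ act on $\Orb^3$ coordinatewise, and put $\boldsymbol\rho=(\rho,\rho,\rho)$.

\begin{mydef}
The group $W$ consists of the pairs $(\eta,h)$, where $\eta:\Orb^3\to\Z/2\Z$ has finite support and $h\in H^3$. The product is
$$(\eta,h)(\eta',h')=\big(\eta+\eta'(\,\cdot\,h),\ hh'\big).$$
We take $S_0$ to consist of $\gf=(\delta_{\boldsymbol\rho},e)$ and the generators of the three copies of $H$.
\end{mydef}

We call $h$ the \emph{position}, and say that the lamp at $x\in\Orb^3$ is \emph{lit} if $\eta(x)=1$. Right multiplication by a generator of $H^3$ changes only the position. Right multiplication by $\gf$ switches the lamp at the point $x$ with $xh=\boldsymbol\rho$.

\begin{proof}[Proof of Theorem~\ref{Example}(i)]
We follow Kaimanovich and Vershik \cite{KV}. Write $X_t=(\eta_t,h_t)$. Then $\boldsymbol\rho h_t$ is a Markov chain on $\Orb^3$ with a symmetric transition matrix. Each element of $S_0$ is a product of elements of $S$, so the Dirichlet form of this chain dominates a multiple of the nearest neighbour form on $\mathbb N^3$. The chain is therefore transient.

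The lamp at $\boldsymbol\rho$ can change only while this chain is in a fixed finite set. So $\eta_t(\boldsymbol\rho)$ converges almost surely, and $\phi(x):=\Prob_x(\lim_t\eta_t(\boldsymbol\rho)=1)$ is a bounded harmonic function. Since $\phi(\gf x)=1-\phi(x)$, it could only be constant by being equal to $1/2$. This is impossible, because $\phi(X_t)$ tends to $0$ or $1$.

By the entropy criterion \cite{KV}, the asymptotic entropy is positive. It is at most the product of the speed and the logarithm of the growth rate, so both of these are positive.
\end{proof}

\subsection{Isolating a point of the orbit}

Fix $n\ge1$. Since $\rho h=(1^nh)(\rho h_{1^n})$, every $x\in\Orb$ has the form $x=v\zeta_k$ with $v\in\{0,1\}^n$. We call $v$ the \emph{prefix} of $x$, and $\hgt(x):=k$ its \emph{height}. By (\ref{eq:contraction}),
\begin{equation}\label{eq:height}
\hgt(x)\le2^{-n}\|x\|+1.
\end{equation}
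The next lemma brings $x$ to $\rho$ while keeping most other points far from $\rho$.

\begin{mylemma}\label{Isolation}
Let $x=v\zeta_k$, where $v\in\{0,1\}^n$ and $k\ge0$. There is a word $\omega_x$ in the generators of $H$, of length at most $2^{n+1}(k+2)$, such that $x\omega_x=\rho$ and the following holds. Suppose that $y\in\Orb$ satisfies $y\omega'r=\rho$, where $\omega'$ is an initial segment of $\omega_x$ and $|r|\le2^n$. Then either $\hgt(y)\le8$, or $y$ has prefix $v$ and $\hgt(y)\le k+5$.
\end{mylemma}

\begin{proof}
We use Lysenok's substitution \cite{Lysenok},
$$\Lambda:\quad\ga\mapsto\ga\gc\ga,\quad\gb\mapsto\gd,\quad\gc\mapsto\gb,\quad\gd\mapsto\gc.$$
For any word $w$ in the generators, the element $\Lambda(w)$ fixes the first letter, has section $w$ at $1$, and has a section in $\langle\ga,\gd\rangle$ at $0$. This is checked directly on the four generators. By induction, $\Lambda^n(w)$ fixes $1^n$ and has section $w$ there, while its other sections of level $n$ have length at most $4$. The image of a generator under $\Lambda^n$ has fewer than $2^{n+1}$ letters.

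By transitivity, there is a word $p$ with fewer than $2^n$ letters such that $vp=1^n$. By (\ref{eq:contraction}), the sections of level $n$ of $p$, and of its initial segments, have length at most $1$. So there is a word $w$ with at most $k+1$ letters such that $\zeta_kp_vw=\rho$. Put $\omega_x=p\Lambda^n(w)$. This word has the stated length and takes $x$ to $\rho$.

We can write $h:=\omega'r=p'\Lambda^n(w')r'$. Here $p'$ and $w'$ are initial segments of $p$ and $w$, the word $w'$ is empty unless $p'=p$, and $|r'|<3\cdot2^n$. The sections of level $n$ of $r'$ have length at most $3$. Hence
$$|h_u|\le1+4+3=8\quad\text{for }u\ne v,\qquad|h_v|\le1+(k+1)+3=k+5.$$
If $y=u\zeta$ satisfies $yh=\rho$, then $\zeta h_u=\rho$. So $\hgt(y)\le|h_u|$, and the result follows.
\end{proof}

In particular, every word $v\zeta_k$ belongs to $\Orb$, and
\begin{equation}\label{eq:core}
\hgt(x)\le8\quad\text{implies}\quad\|x\|\le20\cdot2^n.
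\end{equation}

\subsection{Switching off the lamps}

A \emph{box of dimension $j$} is a set $\Sigma=\Sigma_1\times\Sigma_2\times\Sigma_3\subseteq\Orb^3$ in which $j$ of the factors equal $\Orb$, and each of the others has at most six points. Empty factors are allowed. Let
$$L_\Sigma:=\{(\eta,e)\in W:\eta=0\text{ on }\Sigma\}.$$
A coset in $L_\Sigma\backslash W$ records the position and the states of the lamps in $\Sigma$.

The family $\mathcal L_j$ of these subgroups, as $\Sigma$ ranges over the boxes of dimension $j$, is admissible. Indeed, conjugation translates $\Sigma$ by an element of $H^3$. Also, the subsets of $\Orb$ with at most six points form a compact set, and $L_\Sigma$ depends continuously on the factors.

\begin{myprop}\label{Boxes}
For every $\gamma<1$ and $j\in\{0,1,2,3\}$, each member of $\mathcal L_j$ is reachable.
\end{myprop}

\begin{proof}
If $j=0$, a coset is determined by a position in $H^3$ and finitely many lamps. Then $L_\Sigma\backslash W$ has subexponential growth, and Lemma~\ref{Subexp} applies.

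Let $j\ge1$, and assume the result for $j-1$. Lemma~\ref{Steering} gives constants $\theta,\beta$ which are valid throughout $\mathcal L_{j-1}$. Fix a box $\Sigma$ of dimension $j$, and let $I$ be the set of indices $i$ with $\Sigma_i=\Orb$. From now on we consider only lamps in $\Sigma$.

Define the \emph{size} of a state to be the maximum of $|h|$ and the norms $\|x_i\|$ of the coordinates of all lit lamps. The size increases by at most $m$ in one step. Only finitely many cosets have size below any given bound.

We shall construct a round which, from a large size $R$, at least halves the size with high probability. We take $R$ large enough that the points of the finite factors of $\Sigma$ have norm at most $R/2$. Define $n$, $D$ and $k_0$ by
$$2^n\le\sqrt R<2^{n+1},\qquad D=\lceil R^{1/4}\rceil,\qquad k_0=\lfloor5\sqrt R\rfloor.$$
For large $R$ we have $D\le2^n$. By (\ref{eq:height}), points of norm at most $2R$ have height at most $k_0$.

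\emph{Step 1: following a word.} Let $\Sigma'$ be a box of dimension $j-1$, and let $s_1\cdots s_l$ be a word in $S_0$. Starting from a state $z\in W$, we \emph{follow the word in $\Sigma'$} by steering in turn to the cosets $L_{\Sigma'}zs_1,\ L_{\Sigma'}zs_1s_2,\ldots$, using the controls of Lemma~\ref{Steering}.

We call each of these $l$ passages a \emph{leg}, and allow it $\lfloor D/m\rfloor$ steps. If a leg is not completed in this time, the round ends in \emph{failure}. Given the past, each leg fails with probability at most $\exp(\beta-\theta\lfloor D/m\rfloor)$.

In the absence of failure, we know two things. First, at the end of each leg, the position and the lamps in $\Sigma'$ are exactly as the word prescribes. Second, a leg starting at position $h$ can switch the lamp at $y$ only if
\begin{equation}\label{eq:damage}
yhr=\boldsymbol\rho\qquad\text{for some }r\in H^3\text{ with }|r|\le D.
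\end{equation}
In particular, $\|y_i\|\le|h_i|+D$ for each coordinate $i$. In Steps 2--4 we assume that no failure occurs.

\emph{Step 2: clearing a slice.} Suppose that the position is $e$. Let $i\in I$, and let $x=v\zeta_k$ with $k\ge9$. Assume that no lit lamp has $i$th coordinate $v\zeta_{k'}$ with $k'>k$. Let $\Sigma'$ be obtained from $\Sigma$ by replacing its $i$th factor with $\{v\zeta_k,\ldots,v\zeta_{k+5}\}$. This is a box of dimension $j-1$.

We follow, in $\Sigma'$, the word built as follows. First apply $\omega_x$ in the $i$th copy of $H$. Next, treat in turn each lamp with $i$th coordinate $x$ which was lit at the outset: bring its other two coordinates to $\rho$ by shortest words, apply $\gf$, and retrace these two words. Finally, retrace $\omega_x$.

Afterwards the position is $e$, and all lamps in $\Sigma'$ are off. By (\ref{eq:damage}) and Lemma~\ref{Isolation}, the operation has the following properties.
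\begin{enumerate}[(a)]
\item It leaves no lit lamp with $i$th coordinate $v\zeta_{k'}$, where $k'\ge k$.
\item It switches no lamp whose $i$th coordinate has height at least $9$ and prefix different from $v$.
\item Let $i'\ne i$. If the lamps to be treated have $i'$th coordinates of norm at most $R'$, then every lamp switched has $i'$th coordinate of norm at most $R'+D$.
\end{enumerate}

\emph{Step 3: a sweep.} Let $i\in I$. Suppose that the position is $e$, and that all lit lamps satisfy $\|x_{i'}\|\le R_{i'}$ for $i'=1,2,3$, where $R_{i'}\le2R$. Take the prefixes $v\in\{0,1\}^n$ one at a time. For each, apply Step 2 to $v\zeta_k$ for $k=k_0,k_0-1,\ldots,9$. Property (a) ensures that the assumption of Step 2 holds each time.

By (a) and (b), at the end of this sweep the $i$th coordinate of every lit lamp has height at most $8$. By (\ref{eq:core}), we may then replace $R_i$ by $20\sqrt R$.

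Now let $i'\ne i$. When we begin work on a prefix $v$, property (b) shows that the lamps with this prefix and height at least $9$ are still as they were at the start of the sweep. The losses in (c) therefore accumulate only within a single prefix, over at most $k_0$ operations. After the sweep, we may thus replace $R_{i'}$ by $R_{i'}+k_0D$.

\emph{Step 4: a round.} From a state of size $R$, first return the position to $e$ by following a shortest word in $H^3$, in any box of dimension $j-1$. The coordinates of all lit lamps now have norm at most $R+D$. Then perform one sweep for each $i\in I$.

Since $k_0D=O(R^{3/4})$, we have $R+D+3k_0D\le2R$ for large $R$. So the assumption of Step 3 holds for every sweep. At the end, each coordinate in $I$ of each lit lamp has norm at most $20\sqrt R+2k_0D\le R/2$. The remaining coordinates have norm at most $R/2$ by our choice of $R$. The size is therefore at most $R/2$.

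\emph{Step 5: the mean hitting time.} A sweep clears at most $2^nk_0\le5R$ slices. Each clearing treats $O(R^2)$ lamps, using $O(R)$ letters for each, and $\omega_x$ has $O(R)$ letters. A round thus has $O(R^4)$ legs.

For large $R$, the duration $\sigma$ of the round is at most $R^5$, and the probability of failure is at most $R^5\exp(\beta-\theta\lfloor D/m\rfloor)$. Even on failure, the new size $R_{\mathrm{new}}$ is at most $R+mR^5\le R^6$. Hence there exists $R_*$ such that, for $R\ge R_*$,
$$\E^U\big[R_{\mathrm{new}}^6+\sigma\big]\le(R/2)^6+R^{41}\exp\big(\beta-\theta\lfloor D/m\rfloor\big)+R^5\le R^6.$$
By repeating rounds, we reach a size below $R_*$ in expected time at most $R^6$.

Only finitely many cosets have size below $R_*$. So there exist $T_*$ and $p>0$ such that, from each of them, the uncontrolled walk hits $L_\Sigma$ within $T_*$ steps with probability at least $p$. We make such an attempt. If it is unsuccessful, we resume the rounds, from a size at most $R_*+mT_*$. Under this control,
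$$\E^U[\tau_{L_\Sigma}]\le R^6+p^{-1}\big(T_*+(R_*+mT_*)^6\big)<\infty,$$
which completes the induction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{Example}(ii)]
For $\Sigma=\Orb^3$ the subgroup $L_\Sigma$ is trivial. By Proposition~\ref{Boxes} it is reachable for every $\gamma<1$, and Theorem~\ref{Threshold} gives the required matrix.
\end{proof}

\section{Conclusion}

For symmetric, finitely supported, irreducible walks on infinite groups, ergodic control with a non-negative reward vanishing at infinity has a threshold $\gamma_c$. Below it, the EBSDE has a Markovian solution which is unique, up to a constant, among those that are Lipschitz and bounded above. At and above it, the ergodic value is zero.

Among elementary amenable and linear groups, arbitrarily weak control suffices exactly in the virtually nilpotent case. In general, subexponential growth implies stabilisability, and stabilisability implies amenability by Kesten's theorem. Theorems~\ref{Example} and \ref{Dichotomy} show that neither implication can be reversed. They also show that zero speed is neither necessary nor sufficient, and that the ergodic value can be positive when every reversible control earns nothing.

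We do not have a geometric description of all stabilisable walks. In particular, although our results hold for every choice of $\mu$, we do not know whether stabilisability can depend on $\mu$. Nor do we know whether every walk is either stabilisable or robustly transient.

\end{document}
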